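\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Elementary rates for the estimation of risk measures]{An elementary proof of the convergence rates for the plug-in estimation of risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a law--invariant convex risk measure which stays finite along Pareto losses of shape $q>1$.
Bartl and Tangpi showed that the risk of an optimally hedged bounded position is estimated from $N$ observations at rate $N^{-1/2q}$, in expectation and with exponentially high probability.
We derive their theorem from the axioms of a risk measure, Chernoff's bound for a binomial variable, and a union bound.
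No dual representation and no result on empirical processes is used.
The same argument gives the faster rate $(\log N/N)^{1/\max\{2,q\}}$, whose exponent is optimal.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The capital that has to be held against a financial position depends on the distribution of its loss, and this distribution is usually known only through a sample.
One then computes the risk as if the empirical distribution were the true one, and needs to know how large the resulting error is.
We study this error for the following class of functionals.

\begin{definition}[Risk measure]
\label{def:risk}
Let $L^\infty$ be the space of bounded random variables on an atomless standard probability space with measure $\mathbb{P}$.
We call $\rho\colon L^\infty\to\mathbb{R}$ a (law--invariant convex) \emph{risk measure} if
\begin{enumerate}[(a)]
\item $\rho(0)=0$ and $\rho(X+m)=\rho(X)+m$ for $m\in\mathbb{R}$,
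\item $\rho(X)\leq\rho(Y)$ whenever $X\leq Y$,
\item $\rho$ is convex,
\item $\rho(X)$ depends only on the distribution of $X$.
\end{enumerate}
\end{definition}

For a function $F$ and a probability $\nu$ on its domain, $\rho^\nu(F)$ denotes the risk of a loss with distribution $\nu\circ F^{-1}$.
If $S_1,\dots,S_N$ are i.i.d.\ with distribution $\mu$ and $\mu_N:=\frac1N\sum_{n\leq N}\delta_{S_n}$, then $\rho^{\mu_N}(F)$ is the \emph{plug-in estimator} of $\rho^\mu(F)$.

The main theorem of Bartl and Tangpi \cite{BT}, restated as Theorem \ref{thm:main} below, bounds the error of this estimator for every $N$, also in the presence of hedging.
Their proof expresses $\rho$ through averages value at risk by Kusuoka's representation, estimates the mixing measures in that representation, and sums over dyadic ranges of levels.
The sampling error is handled by Dudley's entropy integral and by a concentration inequality for empirical processes.

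\emph{Our proof} replaces all of this by two short observations on \emph{square roots} of probabilities.
Put $r:=\max\{2,q\}$, where $q$ is the regularity parameter of $\rho$.
\begin{enumerate}[(1)]
\item
If the square roots of the tail probabilities of two losses with values in $[0,1]$ differ by at most $\varepsilon^{r/2}$, then their risks differ by at most $C\varepsilon$.
To see this, we set one loss to zero on a random event, so that it becomes stochastically smaller than the other, and average over that event.
\item
For a fixed set $A$, the numbers $\sqrt{\mu_N(A)}$ and $\sqrt{\mu(A)}$ differ by more than $\varepsilon^{r/2}$ with probability at most $2\exp(-N\varepsilon^r)$.
\end{enumerate}
At accuracy $\varepsilon$, only polynomially many sets $A$ matter.
The theorem asks for the exponent $2q$, which is strictly larger than $r$, and this gap absorbs the cost of a union bound.
This is why no chaining is needed.

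\subsection{Related literature}

A well-established way to obtain rates is to combine a modulus of continuity of $\rho$ with a concentration inequality for the empirical distribution.
See Prashanth and Bhat \cite{PB} for the Wasserstein distance, and Leqi, Huang, Lipton and Azizzadenesheli \cite{LHLA} for the Kolmogorov distance, uniformly over a class of losses.
The closest result of this kind is due to Kania \cite[Theorems B and C]{Kania}, who uses duality to find the exact moduli of a coherent risk measure in both distances.
Together with the Dvoretzky--Kiefer--Wolfowitz inequality, these give Theorem \ref{thm:main} for coherent $\rho$ without hedging.
We follow the same general plan with a different distance.
In the Kolmogorov distance the modulus is in general only of order $\delta^{1/q}$, which leads to the exponent $2q$ with nothing to spare.
That route therefore needs a uniform law of large numbers without logarithmic loss, over all thresholds and all strategies.
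Ours needs a bound for one set at a time.

The exponent $1/\max\{2,q\}$ is known for the particular risk measures generated by Cressie--Read divergences, see Duchi and Namkoong \cite{DN}; more general divergences are treated by Li \cite{Li}.
Observation (2) is due to Okamoto \cite{Okamoto}, and we include its proof.
Averaging equally distributed copies of a loss is the usual device for showing that law--invariant convex functionals decrease under conditioning, see Jouini, Schachermayer and Touzi \cite{JST} or, in the form of rotations used here, \cite[Lemma 2.7]{Kania}.
Union bounds over a grid of decisions are standard in sample average approximation \cite[Chapter 5]{SDR}.
What we add is observation (1) and the remark that it makes these elementary tools sufficient.

\subsection{Organization of the rest of the paper}

The results are stated in Section \ref{sec:main}.
Their complete proofs occupy Section \ref{sec:general}, which is deterministic, and Section \ref{sec:deviation}.
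Section \ref{sec:sharpness} comments on optimality.
The appendix, which is not needed for the main theorem, recovers the extension to unbounded losses given in \cite{BT}.

\section{Main results}
\label{sec:main}

Let $\mu$ be a probability on a measurable space $\mathcal{X}$, let $F,G_1,\dots,G_e\colon\mathcal{X}\to\mathbb{R}$ be bounded and measurable, and let $\mathcal{G}\subset\mathbb{R}^e$ be a nonempty bounded set of trading strategies.
The loss after trading and its minimal risk are
\[ f_g:=F+\sum_{i=1}^e g_iG_i
\qquad\text{and}\qquad
\pi^\nu(F):=\inf_{g\in\mathcal{G}}\rho^\nu(f_g). \]
We write $P$ and $E$ for probability and expectation with respect to the sample, and work with the uniform error
\[ \Delta_N:=\sup_{g\in\mathcal{G}}\big|\rho^\mu(f_g)-\rho^{\mu_N}(f_g)\big|
\geq\big|\pi^\mu(F)-\pi^{\mu_N}(F)\big|. \]

\begin{definition}[$q$-Regularity, \cite{BT}]
Let $q\in(1,\infty)$ and let $U$ be uniform on $(0,1)$, so that $xU^{-1/q}$ is Pareto distributed with scale $x$ and shape $q$.
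A risk measure $\rho$ is \emph{$q$-regular} if
\[ \sup_{n\in\mathbb{N}}\rho\big((xU^{-1/q})\wedge n\big)<\infty\quad\text{for every }x>0. \]
\end{definition}

Below, $c$ and $C$ are positive constants which may change from line to line.
They depend only on $\rho$, $q$, $e$ and on bounds for $F$, $G$ and $\mathcal{G}$, and in particular not on $\mu$ or $\mathcal{X}$.
The following is \cite[Theorem 2.2]{BT}, in the form that is uniform over strategies.

\begin{theorem}[Rates for general risk measures]
\label{thm:main}
Let $q\in(1,\infty)$ and let $\rho$ be a $q$-regular risk measure.
Then, for all $N\geq1$ and $\varepsilon>0$,
\begin{enumerate}[(i)]
\item $E[\Delta_N]\leq CN^{-1/2q}$,
\item $P[\Delta_N\geq\varepsilon]\leq C\exp(-cN\varepsilon^{2q})$.
\end{enumerate}
Hence both bounds hold for $|\pi^\mu(F)-\pi^{\mu_N}(F)|$ as well.
\end{theorem}

It will be a consequence of a stronger estimate.

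\begin{theorem}[Improved exponent]
\label{thm:improved}
In the same setting, with $r:=\max\{2,q\}$,
\[ P[\Delta_N\geq\varepsilon]\leq C\varepsilon^{-(e+1)}\exp(-cN\varepsilon^r) \]
for all $N\geq1$ and $\varepsilon>0$.
\end{theorem}

\begin{remark}[Measurability]
Properties (a) and (b) of Definition \ref{def:risk} give
\begin{equation}
\label{eq:lipschitz}
|\rho(X)-\rho(Y)|\leq\|X-Y\|_{L^\infty}.
\end{equation}
Thus $\rho^{\mu_N}(f)$ is a continuous function of $(f(S_1),\dots,f(S_N))$, and suprema and infima over $\mathcal{G}$ can be taken over a countable dense subset.
All errors above are therefore measurable, and the outer expectations of \cite{BT} are ordinary ones.
\end{remark}

\section{General law--invariant risk measures}
\label{sec:general}

On the space carrying $\rho$, fix independent random variables $U$ and $V$, uniform on $(0,1)$ and $[0,1)$ respectively.
The quantile transform $X^\downarrow:=\inf\{t:\mathbb{P}[X>t]\leq U\}$ of a random variable $X$ satisfies
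\begin{equation}
\label{eq:quantile}
\{X^\downarrow>t\}=\{U<\mathbb{P}[X>t]\}\quad\text{for all }t\in\mathbb{R},
\end{equation}
so it has the same distribution as $X$.
If the tails of $X$ are below those of $Y$, then $X^\downarrow\leq Y^\downarrow$.
By monotonicity and law invariance,
\begin{equation}
\label{eq:dominance}
\mathbb{P}[X>t]\leq\mathbb{P}[Y>t]\ \text{ for all }t
\quad\Longrightarrow\quad\rho(X)\leq\rho(Y).
\end{equation}
The next lemma is an approximate version of \eqref{eq:dominance}.

\begin{lemma}
\label{lem:comparison}
Let $\rho$ be $q$-regular, and set $K:=\sup_n\rho(U^{-1/q}\wedge n)$ and $r:=\max\{2,q\}$.
Let $\varepsilon\in(0,1]$ and let $X,Y$ take values in $[0,1]$.
If
\[ \sqrt{\mathbb{P}[X>t]}\leq\sqrt{\mathbb{P}[Y>t]}+\varepsilon^{r/2}\quad\text{for all }t\geq0, \]
then $\rho(X)\leq\rho(Y)+(K+1)\varepsilon$.
\end{lemma}
\begin{proof}
We may assume that $X=X^\downarrow$.
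Put $\eta:=\varepsilon^{r/2}$ and $W:=1\wedge(\eta/\sqrt{U})$.
For $k\in\mathbb{N}$ and $j=1,\dots,k$, let $V_j$ be the fractional part of $V+j/k$ and set
\[ X_j:=X1_{\{V_j\geq W\}}. \]
\begin{enumerate}[(a)]
\item
Each $V_j$ is uniform and independent of $U$.
Hence, for $t\geq0$ and $s:=\mathbb{P}[X>t]$, equation \eqref{eq:quantile} and the hypothesis give
\[ \mathbb{P}[X_j>t]
=\int_0^s\Big(1-\frac{\eta}{\sqrt u}\Big)^+du
=\big((\sqrt s-\eta)^+\big)^2
\leq\mathbb{P}[Y>t]. \]
For $t<0$ both tail probabilities equal one.
So $\rho(X_j)\leq\rho(Y)$ by \eqref{eq:dominance}.

\item
The points $V_1,\dots,V_k$ form a grid of mesh $1/k$, so at most $kW+1$ of them lie in $[0,W)$.
As $0\leq X\leq1$, it follows that $\frac1k\sum_jX_j\geq X-W-\frac1k$.
By convexity and step (a) we get $\rho(X-W)\leq\rho(Y)+\frac1k$, and since $k$ is arbitrary,
\[ \rho(X-W)\leq\rho(Y). \]

\item
Using first $r\geq2$ and then $r\geq q$,
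\[ W=1\wedge(\varepsilon^r/U)^{1/2}\leq(\varepsilon^r/U)^{1/r}\leq\varepsilon U^{-1/q}. \]
As $W/\varepsilon$ is bounded, this shows $\rho(W/\varepsilon)\leq K$.
Finally, convexity, $X-W\leq1$ and $\rho(Y)\geq0$ yield
\begin{align*}
\rho(X)
&\leq(1-\varepsilon)\rho(X-W)+\varepsilon\rho(X-W+W/\varepsilon)\\
&\leq\rho(Y)+\varepsilon(1+K).\qedhere
\end{align*}
\end{enumerate}
\end{proof}

\section{Deviation inequalities}
\label{sec:deviation}

The sample enters only through the following form of Chernoff's bound.

\begin{lemma}[Okamoto \cite{Okamoto}]
\label{lem:binomial}
For every measurable $A\subset\mathcal{X}$ and $\eta>0$,
\[ P\Big[\big|\sqrt{\mu_N(A)}-\sqrt{\mu(A)}\big|>\eta\Big]\leq2\exp(-N\eta^2). \]
\end{lemma}
\begin{proof}
We may assume that $a:=\sqrt{\mu(A)}>0$.
Fix a sign, put $b:=a\pm\eta$, and consider the event $D:=\{\pm(\sqrt{\mu_N(A)}-a)>\eta\}$.
It is empty if $b\leq0$.
Otherwise let $z:=b/a$.
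For either sign we have $z^{N\mu_N(A)}\geq z^{Nb^2}$ on $D$, while
\[ E\big[z^{N\mu_N(A)}\big]=\big(1+a^2(z-1)\big)^N\leq\exp\big(Na^2(z-1)\big). \]
Markov's inequality and $\log z\geq1-1/z$ give
\[ P[D]\leq\exp\big(Na^2(z-1)-Nb^2(1-1/z)\big)=\exp\big(-N(b-a)^2\big).\qedhere \]
\end{proof}

For the two remaining proofs we may assume that every $f_g$ takes values in $[0,1]$, so that $\Delta_N\leq1$.
Indeed, choose $m\geq1$ with $|f_g|\leq m$ for all $g\in\mathcal{G}$, and replace $f_g$ by $(f_g+m)/(2m)$ and $\rho$ by the $q$-regular risk measure $X\mapsto\rho(2mX)/(2m)$.
This divides $\Delta_N$ by $2m$.

\begin{proof}[Proof of Theorem \ref{thm:improved}]
Let $\varepsilon\in(0,1]$.
Since $\mathcal{G}\subset\mathbb{R}^e$ and the $G_i$ are bounded, we can select at most $C\varepsilon^{-e}$ of the functions $f_g$ such that every other one is within uniform distance $\varepsilon$ of a selected one.
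Round the selected functions down to multiples of $\varepsilon$ and call the resulting family $\mathcal{H}$.
Then every $f_g$ is within uniform distance $2\varepsilon$ of some $h\in\mathcal{H}$, and each $h$ has at most $1/\varepsilon$ distinct nonempty level sets $\{h>t\}$ with $t\geq0$.

By Lemma \ref{lem:binomial} and a union bound, outside an event of probability at most $C\varepsilon^{-(e+1)}\exp(-N\varepsilon^r)$ we have
\[ \big|\sqrt{\mu_N(h>t)}-\sqrt{\mu(h>t)}\big|\leq\varepsilon^{r/2}
\quad\text{for all }h\in\mathcal{H}\text{ and }t\geq0. \]
For such a sample, Lemma \ref{lem:comparison} applies in both directions to the distributions of $h$ under $\mu$ and $\mu_N$.
Thus $|\rho^\mu(h)-\rho^{\mu_N}(h)|\leq(K+1)\varepsilon$ for all $h\in\mathcal{H}$, and $\Delta_N\leq(K+5)\varepsilon$ by \eqref{eq:lipschitz}.
We have shown that
\[ P[\Delta_N\geq(K+6)\varepsilon]\leq C\varepsilon^{-(e+1)}\exp(-N\varepsilon^r). \]
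For $\varepsilon>1$ the left hand side is zero.
It remains to replace $\varepsilon$ by $\varepsilon/(K+6)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with (ii).
It is trivial if $\varepsilon>1$, and it holds for $N\varepsilon^{2q}<1$ as soon as $C\geq\exp(c)$.
In the remaining case, since $r<2q$, both $x:=N\varepsilon^{2q}$ and $y:=\varepsilon^{r-2q}$ are at least one.
Hence $N\varepsilon^r=xy\geq(x+y)/2$, and Theorem \ref{thm:improved} gives
\[ P[\Delta_N\geq\varepsilon]
\leq C\Big(\varepsilon^{-(e+1)}\exp\big(-\tfrac c2\varepsilon^{r-2q}\big)\Big)\exp\big(-\tfrac c2N\varepsilon^{2q}\big). \]
The factor in large parentheses is bounded over $\varepsilon\in(0,1]$, again because $r<2q$.
This proves (ii), and (i) follows by integration:
\[ E[\Delta_N]\leq\int_0^\infty C\exp(-cN\varepsilon^{2q})\,d\varepsilon\leq CN^{-1/2q}.\qedhere \]
\end{proof}

\section{Sharpness of rates}
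\label{sec:sharpness}

As $\Delta_N$ is bounded, $E[\Delta_N]\leq\varepsilon+CP[\Delta_N\geq\varepsilon]$.
Taking $\varepsilon^r$ to be a large multiple of $\log N/N$ in Theorem \ref{thm:improved} therefore gives
\begin{equation}
\label{eq:fast}
\sup_\mu E[\Delta_N]\leq C\Big(\frac{\log N}{N}\Big)^{1/\max\{2,q\}}\quad\text{for }N\geq2.
\end{equation}
Bartl and Tangpi ask, following \cite[Proposition 2.5]{BT}, whether the rate $N^{-1/2q}$ is sharp.
By \eqref{eq:fast} it is not, for any $q>1$.

The exponent in \eqref{eq:fast}, on the other hand, cannot be increased.
For $q\leq2$ this follows from the central limit theorem, because the expectation is a $q$-regular risk measure.
For $q>2$ it follows from the proposition just cited, which provides for every $s\in(1,q)$ and every nonconstant $F$ a $q$-regular risk measure with $\sup_\mu E[|\rho^\mu(F)-\rho^{\mu_N}(F)|]\geq cN^{-1/s}$.
We make no claim about the necessity of the logarithm.

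\appendix
\section{Supplementary results}

In \cite[Theorem 4.1]{BT} the moment bound is extended to unbounded $F$ and $G$, with the exponent $\frac{1/q-1/2p}{2-1/p}$ for risk measures on $L^p$.
The case $p=\infty$ is Theorem \ref{thm:main}.
For $p<\infty$ this exponent is strictly smaller than $1/2q$, so the extension is contained in the next result, which has the same hypotheses.
Here $\mathcal{G}$ is still bounded, $J:=1+|F|+\sum_i|G_i|$, and constants may also depend on the distribution of $J$ under $\mu$.

\begin{theorem}
Let $1<q\leq p<\infty$, let $\rho\colon L^p\to\mathbb{R}$ be $q$-regular and satisfy (a)--(d) of Definition \ref{def:risk}, and set $w(x):=\sup\{\rho(X):\|X\|_{L^p}\leq x\}$.
If $w(tJ^p)\in L^2(\mu)$ for all $t\geq0$, then
\[ E[\Delta_N]\leq C\Big(\frac{\log^3(2N)}{N}\Big)^{1/2q}\quad\text{for all }N\geq1. \]
\end{theorem}
\begin{proof}
The function $w$ is finite, nondecreasing and convex, and $w(x)\geq x$.
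In particular $J\in L^{2q}(\mu)$.
\begin{enumerate}[(a)]
\item
A convex function on a normed space which is bounded on every ball is Lipschitz on every ball.
As $|\rho(X)|\leq\rho(|X|)\leq w(\|X\|_{L^p})$, it follows that $\rho$ is continuous on $L^p$.
If $X\in L^p$ and $\|X\|_{L^q}\leq b$, then Markov's inequality and \eqref{eq:dominance} give
\[ |\rho(X)|\leq\lim_n\rho(|X|\wedge n)\leq\sup_n\rho\big((bU^{-1/q})\wedge n\big)<\infty. \]
Hence $\rho$ is also Lipschitz on every ball of $(L^p,\|\cdot\|_{L^q})$.
Apply this to $X^\downarrow$ and $Y^\downarrow$, and use \eqref{eq:quantile} together with $|x-y|^q\leq q2^{q-1}|\int_x^y|t|^{q-1}dt|$.
For $X,Y\in L^p$ with $L^q$-norm at most $b$ we obtain
\begin{equation}
\label{eq:tails}
|\rho(X)-\rho(Y)|^q\leq C_b\int_{\mathbb{R}}|t|^{q-1}\big|\mathbb{P}[X>t]-\mathbb{P}[Y>t]\big|\,dt.
\end{equation}

\item
Take a $1/N$-net of $\mathcal{G}$ with at most $CN^e$ points.
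Truncate the corresponding $f_g$ at $\pm N$, round them towards zero to multiples of $1/N$, and call the resulting family $\mathcal{H}$.
Its members satisfy $|h|\leq CJ$, and for each $g\in\mathcal{G}$ one of them satisfies $|f_g-h|\leq CJ^2/N$, because $(|x|-N)^+\leq x^2/N$.

Let $A_{h,t}:=\{h>t\}$ for $t\geq0$ and $A_{h,t}:=\{h\leq t\}$ for $t<0$.
There are at most $CN^{e+2}$ distinct such sets, and they are empty for $|t|>N$.
Put $\eta:=\sqrt{(e+3)\log(2N)/N}$ and let $B$ be the event that $\int J^q\,d\mu_N\leq\int J^q\,d\mu+1$ and
\[ \big|\sqrt{\mu_N(A_{h,t})}-\sqrt{\mu(A_{h,t})}\big|\leq\eta\quad\text{for all }h\in\mathcal{H}\text{ and }t\in\mathbb{R}. \]
By Chebyshev's inequality and Lemma \ref{lem:binomial}, $P[B^c]\leq C/N$.

\item
Let $M:=(\int J^{2q}\,d(\mu+\mu_N))^{1/2q}\geq1$ and note that $E[M^2]\leq C$.
On $B$, Markov's inequality gives
\begin{align*}
|\mu_N(A_{h,t})-\mu(A_{h,t})|
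&\leq\eta\Big(\sqrt{\mu_N(A_{h,t})}+\sqrt{\mu(A_{h,t})}\Big)\\
&\leq C\eta M^q(1\wedge|t|^{-q}).
\end{align*}
Moreover, on $B$ the norms of all $f_g$ and $h$ in $L^q(\mu)$ and $L^q(\mu_N)$ are bounded by a deterministic constant.
So \eqref{eq:tails} yields $|\rho^\mu(h)-\rho^{\mu_N}(h)|^q\leq C\eta M^q\log(2N)$, and by the Lipschitz property in (a), passing from $h$ to $f_g$ costs at most $CM^2/N$.
Therefore
\[ E[\Delta_N1_B]\leq C\big(\eta\log(2N)\big)^{1/q}+C/N. \]

\item
The complement of $B$ is treated as in \cite{BT}.
For $\nu\in\{\mu,\mu_N\}$, the bound $J\geq1$ and Jensen's inequality give
\[ |\rho^\nu(f_g)|\leq w\Big(C\int J^p\,d\nu\Big)\leq\int w(CJ^p)\,d\nu. \]
Hence $E[\Delta_N^2]\leq C$, and $E[\Delta_N1_{B^c}]\leq C/\sqrt N$ by the Cauchy--Schwarz inequality.
Adding this to the bound in (c) proves the claim.\qedhere
\end{enumerate}
\end{proof}

\end{document}
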